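# Strict minimality over the conically regularized trajectory: two-sided error estimates and a sharp threshold for elliptic state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the regularization of cone-constrained least-squares problems in Hilbert spaces by Henig dilating cones. Khan and Sama characterized first-order strict minimality of the solution over the regularized trajectory through the limit directions of that same trajectory. We remove the trajectory from the characterization. Assuming only that the slack and the derivative of the objective are nonzero at the solution, we determine the error in the optimal value asymptotically, and the error in the solution up to constant factors. It follows that strict minimality of each order $p\in[1,2]$ is equivalent to an error bound for the unregularized problem. Order two always holds and cannot be lowered in general. We then study distributed control of the Poisson equation on convex or $C^{1,1}$ domains in dimension at most three, with a constant positive state bound and an $H^1_0$ reference control. There, strict minimality of any order $p<4/3$ forces a square integrable multiplier, and the number $4/3$ is optimal.

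**Keywords** Constrained least squares · Henig dilating cones · Strict minimizers · Error bounds · State constraints

**Mathematics Subject Classification** 90C20 · 90C31 · 49K20

## 1 Introduction

Let $S:U\to H$ and $G:U\to Y$ be bounded linear maps between real separable Hilbert spaces, and let $C\subset Y$ be a closed convex pointed cone. For $\kappa>0$, $u_d\in U$, $z_d\in H$ and $w\in Y$, consider

$$\text{minimize } J(u)=\tfrac12\|Su-z_d\|_H^2+\tfrac\kappa2\|u-u_d\|_U^2\quad\text{subject to } w-Gu\in C. \tag{P}$$

We suppose that (P) is feasible and write $u_0$ for its solution. The problem is called *regular* if it has a Lagrange multiplier, which is often not the case.

Conical regularization restores multipliers by enlarging the cone. Fix a unit vector $\beta\in Y$ that is strictly positive on $C\setminus\{0\}$, and the base $\Theta=\{y\in C:\langle\beta,y\rangle=1\}$. With $B_Y$ the closed unit ball, the Henig dilating cones [1,2] are

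$$C_\varepsilon=\operatorname{cl}\operatorname{cone}(\Theta+\varepsilon B_Y),\qquad 0<\varepsilon<1. \tag{1}$$

Let $u_\varepsilon$ solve (P) with $C_\varepsilon$ in place of $C$. The map $\Phi(\varepsilon)=u_\varepsilon$ is the regularized trajectory, and $\Gamma=\Phi([0,1))$. We call $\Phi$ *stable* if $\|u_\varepsilon-u_0\|_U=O(\varepsilon)$.

Convergence of the method was proved in [3]. López and Sama [4] related regularity to stability of the optimal value. They obtained improved error estimates (see also [5]) when, for some $c>0$,

$$-DJ(u_0)(d)\ge c\quad\text{for all } d\in\mathbb T. \tag{2}$$

Here $\mathbb T$ consists of the weak limits of $(u_{\varepsilon_n}-u_0)/\|u_{\varepsilon_n}-u_0\|_U$ along sequences $\varepsilon_n\downarrow0$. A different family of dilating cones is treated in [6], and Henig relaxations of state constraints in [7].

Following the terminology of [8], $u_0$ is a *strict local minimizer of order $p$* of

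$$\text{minimize } -J(u)\quad\text{subject to } u\in\Gamma \tag{Q}$$

if there is $c>0$ such that

$$J(u_0)-J(u)\ge c\|u-u_0\|_U^p \tag{3}$$

for all $u\in\Gamma$ near $u_0$. Khan and Sama [9, Theorem 3.1] proved that (2) is equivalent to this property with $p=1$. Theirs is the closest result that we know. Both sides of the equivalence refer to $\Phi$, so it does not tell which problems have the property, nor how large the error is.

We address these questions under the nondegeneracy assumptions (A1) and (A2) below. Theorem 3.1 gives two-sided estimates for both errors and characterizes every order $p\in[1,2]$ in terms of (P) and $u_0$ alone. Corollary 3.2 removes the pseudoconvexity and stability hypotheses from the vector results of [9]. Theorem 3.3 gives a source condition that is necessary for stability, and sufficient under a tangency condition on $C$. Theorem 4.4 concerns the state-constrained control problem described in the abstract, an application proposed at the end of [9]. It shows that every order below $4/3$ forces regularity, while order $4/3$ does not. In particular, (2) fails for that problem whenever the multiplier is not a bounded function.

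Several of our tools have precedents. We compare $\Phi$ with the residual method for ill-posed problems [10]. The function $\omega$ below plays the role of the value defects and distance functions discussed in [11], and $\rho$ is modelled on the description of resolvents by nonlinear $K$-functionals [12]. Our error bound resembles those that characterize noncritical multipliers [13], but it involves no multiplier. Upper estimates for the related quadratic penalty path in control problems are given in [14].

### Notation and preliminaries

We identify $Y$ with its dual, omit the subscript on its norm and inner product, and write $C^*$ for the positive dual cone. On $U$ we also use

$$(h,k)=\langle Sh,Sk\rangle_H+\kappa\langle h,k\rangle_U,\qquad |k|=(k,k)^{1/2}.$$

This norm is equivalent to $\|\cdot\|_U$, and projections and gradients in $U$ refer to it. Let $L$ be the corresponding operator norm of $G$. Define $G^\sharp:Y\to U$ and $g\in U$ by $(G^\sharp\nu,k)=\langle\nu,Gk\rangle$ and $(g,k)=-DJ(u_0)(k)$. Put

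$$y_0=w-Gu_0,\qquad b=\langle\beta,y_0\rangle,\qquad q(k)=J(u_0)-J(u_0+k)=(g,k)-\tfrac12|k|^2 .$$

A *multiplier* is an element $\mu$ of $F=\{\nu\in C^*:\langle\nu,y_0\rangle=0\}$ with $G^\sharp\mu=g$.

Throughout the paper we assume:

**(A1)** $y_0\ne0$, so that $b>0$.

**(A2)** $g\neq0$.

If (A2) fails, then $\Phi$ is constant. Both conditions therefore follow from the standing assumptions of [9].

Let $\Pi$ be the projection onto $C^*$, and set $V(k)=\Pi(Gk-y_0)$. By Moreau's decomposition, $\|V(k)\|=\operatorname{dist}(y_0-Gk,C)$ and

$$\langle V(k),Gk-y_0\rangle=\|V(k)\|^2,\qquad \langle\nu,Gk-y_0\rangle\le\|\nu\|\,\|V(k)\|\quad(\nu\in C^*). \tag{4}$$

The function $\|V(\cdot)\|$ is convex, $L$-Lipschitz and zero at $0$. The gradient of $\frac12\|V(\cdot)\|^2$ is $G^\sharp V(\cdot)$. Optimality of $u_0$ gives $(g,k)\le0$ whenever $V(k)=0$, so $\delta_0:=\|V(g)\|>0$. For $0<\delta<\delta_0$, define

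$$\omega(\delta)=\inf_{\nu\in C^*}\Big\{\tfrac12|g-G^\sharp\nu|^2+\langle\nu,y_0\rangle+\delta\|\nu\|\Big\}, \tag{5}$$

$$\rho(\delta)=\inf\Big\{|k|+|g-\gamma G^\sharp V(k)|:\ \gamma\ge0,\ \|V(k)\|=\delta\Big\}. \tag{6}$$

Neither function involves $\Theta$ or $\Phi$.

The letter $c$ denotes positive constants that may change. We write $f_1\sim f_2$ if $f_1/f_2\to1$, and $f_1\asymp f_2$ if this ratio stays between two positive constants for small arguments.

## 2 Some auxiliary results

For $0<\delta<\delta_0$, let $x_\delta$ be the projection of $g$ onto $M_\delta=\{k:\|V(k)\|\le\delta\}$. Equivalently, $x_\delta$ maximizes $q$ on $M_\delta$. We first connect this point with $\omega$ and $\rho$.

**Lemma 2.1** *For $0<\delta<\delta_0$, the following statements hold.*

(a) *$\|V(x_\delta)\|=\delta$ and $g-x_\delta=G^\sharp\nu_\delta$, where $\nu_\delta=\gamma_\delta V(x_\delta)$ for some $\gamma_\delta>0$.*

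(b) *$\omega(\delta)=q(x_\delta)=\frac12|x_\delta|^2+\langle\nu_\delta,y_0\rangle+\delta\|\nu_\delta\|$.*

(c) *If $\|V(k)\|=\delta$, $\gamma\ge0$ and $r=g-k-\gamma G^\sharp V(k)$, then*
$$|x_\delta-k|\le|r|,\qquad q(k)\le\omega(\delta)\le q(k)+\tfrac12|r|^2 .$$

(d) *$\frac12|x_\delta|\le\rho(\delta)\le2|x_\delta|$. Moreover, $x_\delta\to0$ and $\omega(\delta)\to0$ as $\delta\downarrow0$.*

**Proof** The scalar constraint $\frac12\|V(k)\|^2\le\frac12\delta^2$ has the Slater point $0$, and $g\notin M_\delta$. The KKT theorem gives (a).

For $k\in M_\delta$ and $\nu\in C^*$, (4) yields

$$q(k)=(g-G^\sharp\nu,k)-\tfrac12|k|^2+\langle\nu,Gk\rangle\le\tfrac12|g-G^\sharp\nu|^2+\langle\nu,y_0\rangle+\delta\|\nu\|.$$

Thus $q(k)\le\omega(\delta)$. Now take $k,\gamma,r$ as in (c) and $\nu=\gamma V(k)$. By (4),

$$\langle\nu,y_0\rangle+\delta\|\nu\|=\langle\nu,Gk\rangle=(g-k-r,k).$$

The expression in braces in (5) therefore equals

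$$\tfrac12|k+r|^2+(g-k-r,k)=q(k)+\tfrac12|r|^2 .$$

This proves the value estimates in (c). The choice $k=x_\delta$, $\gamma=\gamma_\delta$ gives (b).

The vector $\gamma G^\sharp V(k)$ is normal to $M_\delta$ at $k$, so $k$ is the projection of $g-r$. Nonexpansiveness gives $|x_\delta-k|\le|r|$. Hence $|x_\delta|\le2|k|+|g-\gamma G^\sharp V(k)|$, and so $|x_\delta|\le2\rho(\delta)$. Inserting $x_\delta$ and $\gamma_\delta$ in (6) gives $\rho(\delta)\le2|x_\delta|$.

Finally, $0\in M_\delta$ implies $|x_\delta|^2\le(g,x_\delta)$, so $x_\delta$ is bounded. Each weak cluster point $k$ as $\delta\downarrow0$ has $V(k)=0$, and hence $(g,k)\le0$. Thus $x_\delta\to0$, and $\omega(\delta)=q(x_\delta)\to0$. □

**Lemma 2.2** *For $y\in Y$ and $0<\varepsilon<1$,*

$$(1+\varepsilon)\operatorname{dist}(y,C)\le\varepsilon\langle\beta,y\rangle\ \Longrightarrow\ y\in C_\varepsilon\ \Longrightarrow\ (1-\varepsilon)\operatorname{dist}(y,C)\le\varepsilon\langle\beta,y\rangle .$$

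**Proof** By (1), $C_\varepsilon$ is the closure of

$$\{y:\ \|y-y'\|\le\varepsilon\langle\beta,y'\rangle\text{ for some } y'\in C\}. \tag{7}$$

We use $|\langle\beta,y-y'\rangle|\le\|y-y'\|$. The first implication follows by taking for $y'$ the projection of $y$ onto $C$. For $y,y'$ as in (7), we have $(1-\varepsilon)\|y-y'\|\le\varepsilon\langle\beta,y\rangle$. The resulting bound on $\operatorname{dist}(y,C)$ passes to the closure. □

We can now compare $h_\varepsilon:=u_\varepsilon-u_0$ with $x_{b\varepsilon}$. The vector $h_\varepsilon$ is the projection of $g$ onto $K_\varepsilon=\{k:y_0-Gk\in C_\varepsilon\}$. Since $0\in K_\varepsilon$, we have $|h_\varepsilon|^2\le(g,h_\varepsilon)$, and so

$$|h_\varepsilon|\le|g|,\qquad \tfrac12|h_\varepsilon|^2\le q(h_\varepsilon). \tag{8}$$

**Proposition 2.3** *As $\varepsilon\downarrow0$, we have $q(h_\varepsilon)\sim q(x_{b\varepsilon})$ and $|h_\varepsilon|\asymp|x_{b\varepsilon}|$.*

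**Proof** Write $h=h_\varepsilon$ and $x=x_{b\varepsilon}$. Lemma 2.2 gives

$$(1-\varepsilon)\|V(h)\|\le\varepsilon(b+L|h|). \tag{9}$$

Thus $h\in M_\delta$ for some $\delta=O(\varepsilon)$, and $\frac12|h|^2\le\omega(\delta)\to0$ by (8). Consequently, for small $\varepsilon$,

$$\eta:=\varepsilon+\frac Lb\max\{|h|,|x|\}\le\frac12,$$

and $\eta\to0$. Convexity of $\|V(\cdot)\|$ and (9) give

$$\|V((1-\eta)h)\|\le\frac{(1-\eta)(1+\eta-\varepsilon)}{1-\varepsilon}\,b\varepsilon\le b\varepsilon .$$

For $k=(1-\eta)x$, we have

$$(1+\varepsilon)\|V(k)\|\le(1+\varepsilon-\eta)b\varepsilon\le\varepsilon(b-L|x|)\le\varepsilon\langle\beta,y_0-Gk\rangle .$$

Hence $(1-\eta)h\in M_{b\varepsilon}$ and, by Lemma 2.2, $(1-\eta)x\in K_\varepsilon$. As $q$ is concave and $q(0)=0$,

$$(1-\eta)q(h)\le q(x),\qquad(1-\eta)q(x)\le q(h). \tag{10}$$

This proves the first assertion.

Next, add the projection inequalities $(g-h,(1-\eta)x-h)\le0$ and $(g-x,(1-\eta)h-x)\le0$. We obtain

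$$|h-x|^2\le\eta\big[(g,x)+(g,h)-2(h,x)\big]\le\eta\big[|h-x|^2+q(x)+q(h)\big].$$

By (10) and $\eta\le\frac12$,

$$|h-x|^2\le6\eta\min\{q(h),q(x)\}\le6\eta|g|\min\{|h|,|x|\}.$$

Since $b\varepsilon=\|V(x)\|\le L|x|$, we have $x\ne0$ and $\eta\le(2L/b)\max\{|h|,|x|\}$. Therefore

$$(|h|-|x|)^2\le\frac{12L|g|}{b}\,|h|\,|x| .$$

This confines $|h|/|x|$ to a compact subinterval of $(0,\infty)$. □

## 3 Scalar and vector problems over the regularized trajectory

Our main result reads as follows.

**Theorem 3.1** *Assume* (A1) *and* (A2). *Then, as $\varepsilon\downarrow0$,*

$$J(u_0)-J(u_\varepsilon)\sim\omega(b\varepsilon),\qquad \|u_\varepsilon-u_0\|_U\asymp\rho(b\varepsilon). \tag{11}$$

*For each $p\in[1,2]$, the following statements are equivalent.*

(a) *$u_0$ is a strict local minimizer of order $p$ of* (Q).

(b) *For some $c>0$, inequality* (3) *holds on all of $\Gamma$.*

(c) *$\rho(\delta)^p=O(\omega(\delta))$ as $\delta\downarrow0$.*

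(d) *There is $c>0$ such that, for all $\gamma\ge0$ and all $u$ near $u_0$ that are infeasible for* (P),
$$|J(u)-J(u_0)|^{1/p}+\big\|DJ(u)+\gamma\,\Pi(Gu-w)\circ G\big\|_{U^*}\ge c\|u-u_0\|_U .$$

*Their validity does not depend on the base $\Theta$. They always hold for $p=2$. For $p=1$, they are equivalent to* (2).

**Proof** Proposition 2.3 and Lemma 2.1(b),(d) give (11).

(a)⇒(c). Since $u_\varepsilon\to u_0$, (3) holds at $u_\varepsilon$ for all small $\varepsilon$. Now apply (11).

(c)⇒(b). By (11), there is $\varepsilon_1>0$ such that (3) holds at $u_\varepsilon$ for $\varepsilon\le\varepsilon_1$, and $q(h_{\varepsilon_1})>0$. The cones increase with $\varepsilon$, so $q(h_\varepsilon)\ge q(h_{\varepsilon_1})$ for $\varepsilon>\varepsilon_1$. As $|h_\varepsilon|\le|g|$, it suffices to decrease $c$.

(b)⇒(a). This is immediate.

(c)⇒(d). Put $k=u-u_0$, $\delta=\|V(k)\|\in(0,L|k|]$ and $r=g-k-\gamma G^\sharp V(k)$. The functional in (d) is $-(r,\cdot)$. We may assume $|k|\le1$, and the case $|r|\ge1$ is then trivial. If $|r|<1$ and $|k|$ is small, Lemma 2.1 gives

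$$|k|\le|x_\delta|+|r|\le c\big(|q(k)|+|r|^2\big)^{1/p}+|r|\le c\big(|q(k)|^{1/p}+|r|\big),$$

because $2/p\ge1$.

(d)⇒(c). Take $u=u_0+x_\delta$ and $\gamma=\gamma_\delta$, so that $r=0$, and use Lemma 2.1(b),(d).

Statement (d) does not involve $\Theta$. The case $p=2$ follows from (8). The equivalence of (a) and (2) for $p=1$ is [9, Theorem 3.1]. □

We turn to the two vector problems of [9]. The first minimizes $\Phi$ with respect to a Bishop–Phelps cone $D_\tau=\{k:-DJ(u_\tau)(k)\ge\alpha\|k\|_U\}$. The second minimizes $G\circ\Phi$ with respect to $C$.

**Corollary 3.2**

(a) *Condition* (2) *holds if and only if there are $\alpha,\bar\tau>0$ such that $\Gamma\subset u_0+D_\tau$ for all $\tau\in[0,\bar\tau]$.*

(b) *Whether or not* (2) *holds, $\operatorname{dist}(Gu_0,Gu_\varepsilon+C)\ge b\varepsilon$ for all small $\varepsilon$.*

**Proof** Under (2), Theorem 3.1(b) gives, for every $\varepsilon\in[0,1)$,

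$$-DJ(u_\tau)(h_\varepsilon)=(g-h_\tau,h_\varepsilon)\ge q(h_\varepsilon)-|h_\tau||h_\varepsilon|\ge(c-|h_\tau|)|h_\varepsilon| .$$

Since $h_\tau\to0$, the inclusion follows. Conversely, the inclusion for $\tau=0$ gives (2) on taking weak limits.

For (b), suppose that $\|Gh_\varepsilon+y'\|<b\varepsilon$ for some $y'\in C$. Then

$$\|(y_0-Gh_\varepsilon)-(y_0+y')\|<\varepsilon\langle\beta,y_0+y'\rangle .$$

By (7), $h_\varepsilon$ is interior to $K_\varepsilon$, so $h_\varepsilon=g$. This is impossible for small $\varepsilon$. □

Part (a) gives the strong minimality of [9, Theorem 3.3], for sufficiently small $\alpha$, without pseudoconvexity and with a converse. Part (b) gives strict local minimality in the sense of [15], which is the conclusion of [9, Theorem 3.6], without its stability and domain hypotheses.

For regular problems the estimates become more explicit. Let $\Pi_F$ be the projection onto $F$, and let $T_C(y_0)=\operatorname{cl}\operatorname{cone}(C-y_0)$. We shall use the condition

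$$\operatorname{dist}(y_0+sv,C)=O(s^2)\ \text{ as } s\downarrow0,\quad\text{for each } v\in T_C(y_0). \tag{12}$$

It holds for finite-dimensional polyhedral, second-order and semidefinite cones, whose inner second-order tangent sets are nonempty; see [16].

**Theorem 3.3**

(a) *Problem* (P) *is regular if and only if $\omega(\delta)=O(\delta)$. In that case, with $\mu_0$ the multiplier of least norm,*
$$J(u_0)-J(u_\varepsilon)\sim b\|\mu_0\|\varepsilon,\qquad\|u_\varepsilon-u_0\|_U=o(\sqrt\varepsilon).$$

(b) *If $\Phi$ is stable, then $\Pi_F(Gd)$ is a multiplier for some $d\in U$. Under* (12), *the converse also holds.*

**Proof** (a) Inserting a multiplier $\mu$ in (5) gives $\omega(\delta)\le\delta\|\mu\|$. Conversely, let $\omega(\delta)=O(\delta)$. By Lemma 2.1, $\nu_\delta$ is bounded, $G^\sharp\nu_\delta\to g$ and $\langle\nu_\delta,y_0\rangle\to0$. Every weak cluster point of $\nu_\delta$ is thus a multiplier. Hence $\liminf\|\nu_\delta\|\ge\|\mu_0\|>0$, while

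$$\delta\|\nu_\delta\|+\tfrac12|x_\delta|^2\le\omega(\delta)\le\delta\|\mu_0\|.$$

It follows that $\omega(\delta)\sim\delta\|\mu_0\|$ and $|x_\delta|^2=o(\delta)$. Apply Proposition 2.3.

(b) Let $\Phi$ be stable. Then $|x_\delta|=O(\delta)$ and $\omega(\delta)\le|g||x_\delta|$, so (P) is regular. Let $d$ be a weak cluster point of $x_\delta/\delta$. By (a), $(g,d)=\|\mu_0\|$. By (4), $\langle\nu,Gd\rangle\le\|\nu\|$ for all $\nu\in F$, so $\|\Pi_F(Gd)\|\le1$. Therefore

$$\|\mu_0\|=\langle\mu_0,Gd\rangle\le\langle\mu_0,\Pi_F(Gd)\rangle\le\|\mu_0\|.$$

Equality in the Cauchy–Schwarz inequality gives $\mu_0=\Pi_F(G(\|\mu_0\|d))$.

Conversely, assume (12) and let $\mu=\Pi_F(Gd)$ be a multiplier. Since $F$ is the positive dual of $T_C(y_0)$, Moreau's decomposition gives $\mu-Gd\in T_C(y_0)$ and $(g,d)=\|\mu\|^2$. For small $s>0$, (12) implies $sd\in M_\delta$ with $\delta=s\|\mu\|+cs^2$. Using (4),

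$$s\|\mu\|^2-\tfrac12s^2|d|^2=q(sd)\le q(x_\delta)\le\delta\|\mu\|-\tfrac12|x_\delta|^2 .$$

Thus $|x_\delta|=O(s)=O(\delta)$, and $\Phi$ is stable by Proposition 2.3. □

**Remark 3.4** In view of (11), the first sentence of (a) recovers the equivalence of regularity and value stability from [4]. Part (b) adapts second-order perturbation arguments from [16, Chapter 4]. It is a conic analogue of the saturation condition for Tikhonov regularization [10].

## 4 State-constrained elliptic control

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded domain that is convex or of class $C^{1,1}$. Let $A=-\Delta$, with domain $H^2(\Omega)\cap H^1_0(\Omega)\subset C(\overline\Omega)$. In this section,

$$U=H=Y=L^2(\Omega),\quad S=G=A^{-1},\quad C=L^2_+(\Omega),\quad w\equiv1,\quad u_d\in H_0^1(\Omega). \tag{13}$$

The slack $y_0=1-Gu_0$ is continuous and equals $1$ on $\partial\Omega$. Hence (A1) holds, and the contact set $Z=\{y_0=0\}$ is a compact subset of $\Omega$. We continue to assume (A2).

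Let $\lambda_j$ be the eigenvalues of $A$, and let $v_j$ denote the coefficients of $v$ in an orthonormal eigenbasis. We write $X^s$ for the space with norm $\|v\|_s=(\sum_j\lambda_j^sv_j^2)^{1/2}$. Thus $X^1=H^1_0$, $X^0=L^2$ and $X^{-1}=H^{-1}$. Brackets also denote duality pairings.

The $H^{-1}$ regularity of multipliers is due to Casas, Mateos and Vexler [17]. We include a proof of the version needed here.

**Lemma 4.1** *We have $u_0\in X^1$. Along a sequence $\delta\downarrow0$, $\nu_\delta$ converges weakly in $X^{-1}$ to a nonnegative measure $\mu$ supported in $Z$, and $(g,k)=\langle\mu,Gk\rangle$ for all $k\in U$.*

**Proof** For $v=u_0+x_\delta$, Lemma 2.1(a) reads

$$G(Gv-z_d)+\kappa(v-u_d)+G\nu_\delta=0,\qquad\nu_\delta=\gamma_\delta(Gv-1)^+ .$$

Thus $v,\nu_\delta\in H^1_0$, and $\langle\nu_\delta,v\rangle=\int\nabla\nu_\delta\cdot\nabla Gv\ge0$. Taking the $X^1$ inner product of the equation with $v$ gives

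$$\kappa\int\nabla(v-u_d)\cdot\nabla v\le\langle z_d-Gv,v\rangle .$$

So $v$ is bounded in $X^1$, and by the equation $\nu_\delta$ is bounded in $X^{-1}$. Passing to weak limits gives all the assertions except the one on the support.

If $\varphi\in C_c^\infty(\Omega\setminus Z)$, then $\pm\varphi\le cy_0$. Hence $\pm\langle\nu_\delta,\varphi\rangle\le c\,\omega(\delta)\to0$, and $\langle\mu,\varphi\rangle=0$. □

It follows that, with constants independent of $\nu\in L^2$,

$$|g-G^\sharp\nu|\asymp\|\mu-\nu\|_{-2}. \tag{14}$$

In particular, $\mu\neq0$, and (P) is regular exactly when $\mu\in L^2$.

The next lemma uses a quantitative form of Stampacchia's argument that derivatives vanish almost everywhere on level sets [18].

**Lemma 4.2** *If $\mu\in X^{-\tau}$ for some $\tau\in[0,\frac12)$, then $\langle\mu,u_0\rangle=0$.*

**Proof** Since $\Delta y_0=u_0\in H^1$, we have $y_0\in H^3_{\rm loc}(\Omega)\subset C^1(\Omega)$. As $y_0\ge0$, its gradient vanishes on $Z$. Choose $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $Z$, fix $i$, and put $v=\zeta\partial_iy_0$. This is a compactly supported $H^2$ function, continuous and zero on $Z$.

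Take $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ near $0$. For $0<s\le1$, set $\psi_s=\chi(v/s)\partial_iv$. Then

$$\nabla\psi_s=\chi(v/s)\nabla\partial_iv+s^{-1}\chi'(v/s)\,\partial_iv\,\nabla v .$$

Let $\theta$ be $\chi^2$ or $(\chi')^2$, and let $\Xi$ be a primitive of $\theta$, which is bounded. For $\ell\in\{2,4\}$ and each $j$, integration by parts gives

$$\int\theta(v/s)(\partial_jv)^\ell=-(\ell-1)s\int\Xi(v/s)(\partial_jv)^{\ell-2}\partial_{j}^2v\le cs .$$

The embedding $H^2\subset W^{1,4}\cap C(\overline\Omega)$ gives the last bound and justifies the identity by density. Consequently, $\|\psi_s\|_0\le cs^{1/2}$ and $\|\psi_s\|_1\le cs^{-1/2}$. Hölder's inequality yields

$$\|\psi_s\|_\tau\le\|\psi_s\|_0^{1-\tau}\|\psi_s\|_1^\tau\le cs^{1/2-\tau}\to0\quad\text{as } s\downarrow0 .$$

Each $\psi_s$ agrees with $\partial_iv$ near $Z$, and $\mu$ is supported in $Z$. Thus $\langle\mu,\partial_iv\rangle=\langle\mu,\psi_s\rangle\to0$. Sum over $i$, and note that $\sum_i\partial_i(\zeta\partial_iy_0)=u_0$ near $Z$. □

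For $t>0$, put $\mu^t=e^{-tA}\mu$ and $N(t)=\|\mu^t\|_0$. The heat semigroup preserves positivity, so $\mu^t\in L^2_+$. The function $N$ is positive and nonincreasing. We now show that strict minimality turns estimates for $\omega$ into smoothness of $\mu$.

**Lemma 4.3** *Let $u_0$ be a strict local minimizer of order $p\in[1,2]$ of* (Q). *Suppose that, for some $m>0$,*

$$\omega(\delta)\le\delta N(t)+ct^m\qquad(0<\delta<\delta_0,\ 0<t\le1). \tag{15}$$

*Then $\mu\in X^{-\tau}$ for every $\tau\ge0$ with $\tau>2(1-m/p)$.*

**Proof** By (14), Lemma 2.1 and Theorem 3.1, for small $\delta$ we have

$$\|\mu-\nu_\delta\|_{-2}\le c|x_\delta|\le c\,\omega(\delta)^{1/p},\qquad \|\nu_\delta\|_0\le\omega(\delta)/\delta .$$

The operator $e^{-tA/2}$ is a contraction on $X^0$, and its norm from $X^{-2}$ to $X^0$ is at most $c/t$. Hence

$$N(t/2)\le\frac{\omega(\delta)}\delta+\frac ct\,\omega(\delta)^{1/p}.$$

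Choose $a\in(0,m)$ with $a\ne p$ and $\tau>2(1-a/p)$. Take $\delta=t^a/N(t)$, which tends to zero with $t$. Then (15) gives $\omega(\delta)\le t^a(1+ct^{m-a})$. For small $t$, therefore,

$$N(t/2)\le(1+ct^{m-a})N(t)+ct^{a/p-1}.$$

Iterate along $t=2^{-l}$. The product of the factors $1+c2^{-l(m-a)}$ converges, and the additive terms form a geometric series. Since $N$ is monotone, we obtain

$$N(t)\le c(1+t^{a/p-1})\qquad(0<t\le1).$$

If $a>p$, then $N$ is bounded, and $\mu\in X^0$ by monotone convergence. If $a<p$, then $\tau>0$, and

$$\|\mu\|_{-\tau}^2\le c\int_0^1t^{\tau-1}N(t)^2\,dt<\infty .$$

Here we used $\int_0^1t^{\tau-1}e^{-2t\lambda}\,dt\ge c\lambda^{-\tau}$ for $\lambda\ge\lambda_1$. □

**Theorem 4.4** *Let $\Omega$ be as above, and assume* (13) *and* (A2).

(a) *If $u_0$ is a strict local minimizer of* (Q) *of some order $p\in[1,\frac43)$, then* (P) *is regular.*

(b) *Condition* (2) *holds if and only if $\Phi$ is stable. In that case $\mu=\mathbf 1_Z\varphi^+$ for some $\varphi\in H^2\cap H^1_0$, so $\mu$ is a bounded function.*

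(c) *For every such $\Omega$ and every $\kappa>0$, there are $z_d\in L^2$ and $u_d\in H^1_0$ for which* (P) *is not regular and $u_0$ is a strict local minimizer of* (Q) *of order $\frac43$.*

**Proof** (a) Testing (5) with $\mu^t$ and using (14), we get

$$\omega(\delta)\le\delta N(t)+c\|\mu-\mu^t\|_{-2}^2+\langle\mu^t,y_0\rangle . \tag{16}$$

For $0\le\tau\le1$ and $z\ge0$, we have $(1-e^{-z})^2\le z^{2-\tau}$. Hence

$$\|\mu-\mu^t\|_{-2}^2\le t^{2-\tau}\|\mu\|_{-\tau}^2 . \tag{17}$$

The maximum principle gives $e^{-tA}1\le1$, so $e^{-tA}y_0\le y_0+(I-e^{-tA})Gu_0$. Pair this inequality with $\nu_\delta\geq0$ and pass to the limit, using $\langle\nu_\delta,y_0\rangle\to0$. We obtain

$$\langle\mu^t,y_0\rangle\le\sum_j\frac{1-e^{-t\lambda_j}}{\lambda_j}\,\mu_j(u_0)_j . \tag{18}$$

The sum is at most $t\|\mu\|_{-1}\|u_0\|_1$. Together with (16) and (17) for $\tau=1$, this proves (15) with $m=1$.

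Since $p<\frac43$, we have $2(1-1/p)<\frac12$. Lemmas 4.3 and 4.2 therefore give $\sum_j\mu_j(u_0)_j=0$. We may now subtract $t\lambda_j$ from each numerator in (18). The inequality

$$|1-e^{-z}-z|\le\min\{z,z^2\}\le z^{(3-\tau)/2}$$

then yields

$$\langle\mu^t,y_0\rangle\le t^{(3-\tau)/2}\|\mu\|_{-\tau}\|u_0\|_1 .$$

Thus (15) holds with $m=(3-\tau)/2$ whenever $\mu\in X^{-\tau}$ and $0\le\tau\le1$.

We use this twice. First, $\tau=\frac12$ gives $m=\frac54$. As $2(1-\frac5{4p})<\frac18$, Lemma 4.3 shows that $\mu\in X^{-1/8}$. Next, $\tau=\frac18$ gives $m=\frac{23}{16}>p$, and Lemma 4.3 shows that $\mu\in X^0$.

(b) Condition (2) implies regularity by (a), and stability implies regularity by Theorem 3.3(b). For a regular problem, $J(u_0)-J(u_\varepsilon)\asymp\varepsilon$, so the two properties are equivalent by Theorem 3.1. The formula for $\mu$ follows from Theorem 3.3(b), since $\Pi_F\varphi=\mathbf 1_Z\varphi^+$.

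(c) Let $\Sigma$ be the boundary of a ball compactly contained in $\Omega$. Let $d$ be the signed distance to $\Sigma$, and let $\mu\in H^{-1}$ be its surface measure (counting measure if $n=1$). Choose a smooth function $y_0$ that equals $d^2$ near $\Sigma$, is positive off $\Sigma$, and equals $1$ near $\partial\Omega$. Put

$$u_0=\Delta y_0,\qquad z_d=Gu_0=1-y_0,\qquad u_d=u_0+\kappa^{-1}A^{-1}\mu\in H^1_0 .$$

Then $DJ(u_0)(k)=-\langle\mu,Gk\rangle$. If $u_0+k$ is feasible, then $Gk\le0$ on $\Sigma$, and this derivative is nonnegative. So $u_0$ solves (P) and (A2) holds. The problem is not regular, because $\mu\notin L^2$.

Choose $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\Sigma$. For small $s>0$, the vector $k=s^2A\zeta$ satisfies

$$V(k)=(s^2-d^2)^+,\qquad\delta:=\|V(k)\|\asymp s^{5/2},\qquad q(k)\asymp s^2 .$$

By continuity, every small $\delta>0$ arises in this way. With $\gamma=3/(4s^3)$, we have $\gamma V(k)=f_s(d)$, where $f_s$ is an even probability density on $[-s,s]$.

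For $\varphi\in X^2$, let $\Psi(t)$ be the surface integral of $\varphi$ over $\{d=t\}$. Polar coordinates show that, on a fixed interval around $0$, the $H^2$ norm of $\Psi$ is at most $c\|\varphi\|_2$. By Taylor's formula,

$$|\langle\gamma V(k)-\mu,\varphi\rangle|=\Big|\int f_s(t)\big(\Psi(t)-\Psi(0)-t\Psi'(0)\big)\,dt\Big|\le cs^{3/2}\|\varphi\|_2 .$$

In view of (14), the residual $r$ in Lemma 2.1(c) satisfies $|r|\le cs^{3/2}$. That lemma gives $\rho(\delta)\le cs^{3/2}$ and $\omega(\delta)\asymp s^2$. Thus $\rho^{4/3}=O(\omega)$, and Theorem 3.1 applies. □

## 5 Examples

In the following examples $S=0$ and $\kappa=1$, so $|\cdot|=\|\cdot\|_U$. None of them requires computing a dilating cone.

**Example 5.1** We revisit [9, Example 4.2], where the error was computed numerically. Minimize $\frac12u^2$ over $u\in\mathbb R$, subject to $u\ge t$ for almost every $t\in[0,1]$. Here $C=L^2_+(0,1)$ and $\beta\equiv1$. We have $u_0=1$, $y_0(t)=1-t$ and $b=\frac12$.

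Since $\|V(-s)\|^2=s^3/3$ for $0<s<1$, it follows that $x_\delta=-(3\delta^2)^{1/3}$. Hence $\rho\asymp\omega$, so (2) holds, and (11) gives

$$1-u_\varepsilon\sim(3/4)^{1/3}\varepsilon^{2/3}.$$

For $\varepsilon=10^{-3}$ and $10^{-4}$, the right-hand side is about $0.0091$ and $0.0020$. The values in [9, Table 1] are $0.0090$ and $0.0020$.

**Example 5.2** The order $2$ in Theorem 3.1 cannot be lowered, even for $U=\mathbb R^2$. Let

$$C=\mathbb R_+\times\{(t,\xi)\in\mathbb R\times\mathbb R^2:\|\xi\|\le t\},\qquad w-Gu=(1,u_1,u_1,u_2),\qquad u_d=(0,1).$$

Then $u_0=0$, $g=(0,1)$ and $\|V(k)\|=(|k|-k_1)/\sqrt2$.

For small $\theta>0$, put $s=\tan(\theta/2)$ and $k=s(\cos\theta,\sin\theta)$. Both $g-k$ and the gradient of $\|V(\cdot)\|$ at $k$ are positive multiples of $(-s,1)$. By Lemma 2.1(c), $k=x_\delta$ with $\delta\asymp\theta^3$. As $|k|\asymp\theta$ and $q(k)\asymp\theta^2$, for every base we get

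$$\|u_\varepsilon-u_0\|_U\asymp\varepsilon^{1/3},\qquad J(u_0)-J(u_\varepsilon)\asymp\varepsilon^{2/3}.$$

**Example 5.3** Each $p\in(1,2)$ is the least order of strict minimality for some regular problem. Let $U=\ell^2$, and let $C$ be the positive cone of $Y=\mathbb R\times\ell^2$. With $\sigma_j=2^{-j}$, set

$$w=(1,0),\qquad Gu=(0,(\sigma_ju_j)_j),\qquad u_d=(\sigma_j^{2/p})_j .$$

The solution is $0$, and $(0,(\sigma_j^{2/p-1})_j)$ is a multiplier.

The vector $k$ with $k_j=t^2\sigma_j^{2/p}/(t^2+\sigma_j^2)$ has residual $r=0$ for $\gamma=t^{-2}$. Summing geometric series gives $|k|\asymp t^{2/p}$ and $\|V(k)\|\asymp t^2$. Therefore $\|u_\varepsilon-u_0\|_U\asymp\varepsilon^{1/p}$, while $J(u_0)-J(u_\varepsilon)\asymp\varepsilon$.

## 6 Conclusions

Under (A1) and (A2), the functions $\omega$ and $\rho$ describe the value error and the solution error of Henig regularization from both sides, whether or not a multiplier exists. Strict minimality over the trajectory is consequently a property of the original problem, equivalent to an error bound. Every number in $[1,2]$ occurs as its least order.

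For the control problem (13), orders below $4/3$ occur only in regular problems, and this threshold is exact. Condition (2) is therefore unavailable there when the multiplier has a singular part, whereas the estimates (11) still apply. We have not determined the corresponding thresholds for higher dimensions, boundary control or parabolic equations.
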